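\documentclass[pre,aps,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Kba}{K_{\textrm{ba}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\title{Exponential lower bound for slow monotone quantum annealing of the planted vertex cover problem on regular random graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fan and Zhou proposed the planted vertex cover problem on regular random graphs, with vertex degree $K$ and inter-group degree $\Kba$, as a benchmark for quantum optimization. We prove a lower bound for quantum annealing on this ensemble with hard edge constraints and a uniform driver. Let $K$ be a large constant and let $\Kba/K$ be bounded below $\sqrt2-1$ by a fixed margin. For every monotone schedule that is slower than a size-independent limit, an anneal of duration $T$ on $N$ vertices leaves only $O(N/K)$ vertices outside the cover, except with probability $(1+T)e^{-cN}$. When $\Kba/K$ is small, which includes the unplanted ensemble, the bound is $11N/K$. A greedy algorithm leaves about $(N/K)\ln K$ vertices outside the cover, and a spectral algorithm finds the optimum once $\Kba>4\sqrt K$. The proof follows a metastable quantum paramagnet and assumes no spectral gap. We also construct a fast schedule that leaves at least $(N/4K)\ln K$ vertices outside the cover on average, so the quality of the output can be nonmonotonic in the annealing time.
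\end{abstract}

\maketitle

\section{Introduction}

Optimization problems on sparse random graphs, with or without a planted solution, are a standard testing ground for algorithms inspired by physics~\cite{ZK}. One such algorithm is quantum annealing~\cite{KN,FGGS}. Cavity calculations indicate that it meets first-order transitions and exponentially small gaps in several of these problems~\cite{Jorg,Bapst}. A small gap suggests that the exact ground state will be missed, but it says little about what the annealer returns instead.

Fan and Zhou~\cite{FZ} introduced a planted vertex cover ensemble with two parameters, the vertex degree $K$ and the inter-group degree $\Kba$. Their cavity analysis predicts a discontinuous transition into the planted phase, with a free energy barrier that vanishes at one temperature if $\Kba^2\ge4(K-1)$. They suggested that the ensemble could be a hard benchmark for quantum optimization, and left its quantum dynamics open.

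Here we prove that the ensemble is hard for slow monotone annealing, and that this hardness extends far beyond the line $\Kba^2=4(K-1)$. We use the annealer that respects the edge constraints exactly and drives all vertices equally, which is the ideal-blockade model of Rydberg atom experiments~\cite{Ebadi}. For large $K$ it needs exponential time whenever $\Kba\le\kappa_1K$ with a fixed $\kappa_1<\sqrt2-1$ (Theorem~\ref{thm:main}). It also fails as an approximation algorithm. In subexponential time it leaves only $O(N/K)$ of the $N$ vertices outside the cover, fewer than a greedy algorithm by a factor of order $\ln K$. A short resonant pulse recovers that factor (Theorem~\ref{thm:fast}), so the assumption of slowness cannot be removed.

The mechanism is a form of supercooling. The annealer follows a paramagnetic state, which is protected by an extensive energy barrier. If $\Kba/K<\sqrt2-1$, the barrier survives until the detuning has changed sign. From that point on, the work that a monotone schedule can still do on the system is too small to empty many more vertices.

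Earlier rigorous limitations for this optimization problem that we know of are of two kinds. Farhi, Gamarnik and Gutmann~\cite{FGG} showed that the quantum approximate optimization algorithm loses a constant factor on sparse random graphs at depths up to a small multiple of $\ln N$. Exponentially or superexponentially small annealing gaps are known for specially designed graphs~\cite{Schiffer,NoEscape}, where quenches can outperform sweeps~\cite{Schiffer}. Our bound concerns typical graphs, reaches exponential times, and gives a loss that diverges with $K$. It is also of interest without planting: simulations of essentially the same annealer on Erd\H{o}s--R\'enyi graphs with up to $20$ vertices had suggested nearly optimal output in time $N^2$~\cite{YWW}.

The idea that a spinodal point governs subexponential annealing is due to Bapst and Semerjian~\cite{BS}, who studied fully connected ferromagnets, where symmetry leaves a single degree of freedom. No such reduction is available on a sparse graph. Rigorous theories of quantum metastability and bottlenecks are developed in Refs.~\cite{YSL,RPBK}. In our problem the metastable well moves by a macroscopic distance, and the mean field errors are extensive at fixed $K$. We keep these errors from accumulating in time by adding an approximate counterdiabatic term~\cite{SP} to a test observable.

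Section~\ref{sec:model} defines the problem and states the theorems. Section~\ref{sec:mf} sets up a mean field description with controlled errors, and Sec.~\ref{sec:lsa} analyzes the stability of the paramagnet. The theorems are proved in Secs.~\ref{sec:dyn} and~\ref{sec:fast}, and Sec.~\ref{sec:co} lists open questions. Technical lemmas are proved in two appendices.

\section{Quantum annealing of the planted vertex cover problem}
\label{sec:model}

\subsection{Graph ensemble and Hamiltonian}

The $N$ vertices form two groups $A$ and $B$. A vertex of $A$ has $K$ neighbors, all in $B$. A vertex of $B$ has $\Kba$ neighbors in $A$ and $K-\Kba$ in $B$. The graph $G$ is uniform among simple graphs with these degrees. With $\kappa=\Kba/K$, the two groups contain the fractions
\[
w_{\rm a}=\frac{\kappa}{1+\kappa},\qquad w_{\rm b}=\frac1{1+\kappa}
\]
of the vertices. We allow $\Kba=0$, which gives the ordinary regular random graph. ``With high probability'' refers to the choice of $G$, as $N\to\infty$ at fixed degrees.

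We describe a vertex cover by its set $I$ of empty vertices, which is an independent set. The planted cover is $I=A$. A vertex is \emph{free} if neither it nor any neighbor is in $I$. The Hilbert space has one basis vector $|I\rangle$ for each independent set. Let $a_j|I\rangle=|I\setminus j\rangle$ if $j\in I$, and $a_j|I\rangle=0$ otherwise. Then $n_j=a_j^\dagger a_j$ indicates that $j\in I$, and $p_j=a_ja_j^\dagger$ indicates that $j$ is free. Put
\begin{equation}
M=\frac NK,\quad L=\frac1{\sqrt K}\sum_ja_j,\quad s=\frac1M\sum_jn_j,\quad X=\frac{L+L^\dagger}M,\quad Y=\frac{\ii(L^\dagger-L)}M .
\end{equation}
The annealer starts in $|\emptyset\rangle$, evolves by $\ii\dot\psi=H\psi$ with
\begin{equation}
H(t)=M\bigl[s\cos\theta(t)-X\sin\theta(t)\bigr],
\label{eq:H}
\end{equation}
and measures $I$ at time $T$. A \emph{monotone schedule} is a nondecreasing $C^2$ function with $\theta(0)=0$ and $\theta(T)=\pi$. We measure its speed by
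\begin{equation}
\nu=\max_t\dot\theta+\int_0^T|\ddot\theta|\,dt .
\end{equation}
Stretching a schedule in time by some factor divides $\nu$ by that factor. The linear schedule has $\nu=\pi/T$.

The usual Hamiltonian $-\Omega\sum_j(a_j+a_j^\dagger)-\delta\sum_jn_j$, with $\Omega\ge0$ and $(\Omega,\delta)\neq(0,0)$, takes the form (\ref{eq:H}) after a change of the time variable. Monotonicity means that $\delta/\Omega$ rises from $-\infty$ to $+\infty$, and resonance ($\delta=0$) is at $\theta=\pi/2$.

\subsection{Main results}

\begin{theorem}
\label{thm:main}
Let $0<\kappa_1<\sqrt2-1$. There are positive constants $S$, $\nu_0$ and $K_0$, depending only on $\kappa_1$, with the following property. If $K\ge K_0$ and $0\le\Kba\le\kappa_1K$, then with high probability $G$ is such that every monotone schedule with $\nu\le\nu_0$ satisfies
\begin{equation}
\Pr\bigl(|I|\ge SN/K\bigr)\le(1+T)\,e^{-cN},
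\end{equation}
where $c=c(K,\kappa_1)>0$. If $\kappa_1$ is at most a certain absolute constant $\kappa_0>0$, one may take $S=11$.
\end{theorem}

The schedule may depend on the graph. Repetition does not help: by a union bound, any collection of such anneals needs total time $e^{\Omega(N)}$ to produce $SN/K$ empty vertices with constant probability.

\begin{theorem}
\label{thm:fast}
For every sufficiently large $K$ there is a constant $T_1(K)$ such that, for $0\le\Kba\le K/2$, with high probability some monotone schedule with $T\le T_1$ and $\nu\le T_1$ has mean output size at least $(N/4K)\ln K$.
\end{theorem}

Two classical facts give the scale for comparison. First, $G$ has $o(N)$ triangles, so Shearer's greedy procedure~\cite{Shearer} finds an independent set of size at least $(1-o_K(1))(N/K)\ln K$. Second, vectors that are constant on $A$ and on $B$ give the adjacency eigenvalues $K$ and $-\Kba$. On their orthogonal complement the adjacency matrix has norm at most
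\[
\sqrt{K-1}+\sqrt{\Kba-1}+2\sqrt{K-\Kba-1}+o(1)<4\sqrt K
\]
with high probability, for $3\le\Kba\le K-3$~\cite{Friedman,BDH}. So if also $\Kba>4\sqrt K$, the lowest eigenvector reveals $A$, and Hoffman's ratio bound certifies that $B$ is a minimum cover.

\section{Mean field description}
\label{sec:mf}

\subsection{Operator identities}

Let $q=[L,L^\dagger]/M$. From $[Ms,L]=-L$ we obtain
\begin{equation}
\ii[H,s]=Y\sin\theta,\qquad \ii[H,Y]=-X\cos\theta+2q\sin\theta .
\label{eq:comm}
\end{equation}
Let $p(I)$ be the fraction of vertices that are free, and $r(I)$ the fraction with exactly one neighbor in $I$. Functions of $I$ are identified with diagonal operators. For $j\ne k$, the commutator $[a_k,a_j^\dagger]$ equals $-a_j^\dagger a_k$ if $j$ and $k$ are adjacent, and vanishes otherwise. Hence
\begin{equation}
q=p-r-\frac sK+J,\qquad
\langle\psi|J|\psi\rangle=\frac1N\sum_I\sum_{\substack{\text{edges }\{j,k\}\\ j,k\text{ free in }I}}\bigl|\psi(I\cup j)-\psi(I\cup k)\bigr|^2 .
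\label{eq:q}
\end{equation}
Indeed, on expanding the squares, the diagonal terms sum to $\langle r\rangle$ and the cross terms give the operators $-a_j^\dagger a_k$. The operator $J$ is the exchange Laplacian used in Ref.~\cite{Cain}. A related identity underlies the Bochner method for classical hard-core dynamics~\cite{Gobel}.

For real $z$ we also use the sum of squares, familiar from Ref.~\cite{Lesanovsky},
\begin{equation}
D_z=\frac1M\sum_j\Bigl(a_j-\frac{zp_j}{\sqrt K}\Bigr)^\dagger\Bigl(a_j-\frac{zp_j}{\sqrt K}\Bigr)=s-zX+z^2p .
\label{eq:D}
\end{equation}
Its quadratic form is $M^{-1}\sum_I\sum_{j\text{ free}}|\psi(I\cup j)-zK^{-1/2}\psi(I)|^2$. With $s_{\rm a}=|I\cap A|/M$, we have
\begin{equation}
0\le J\le2D_z,\qquad s_{\rm a}\le2D_z+2z^2w_{\rm a}.
\label{eq:JD}
\end{equation}
For the first bound, subtract $zK^{-1/2}\psi(I)$ from both amplitudes in (\ref{eq:q}), use $|\xi-\xi'|^2\le2|\xi|^2+2|\xi'|^2$, and note that each vertex lies on $K$ edges. For the second, apply the same inequality to $\|a_j\psi\|^2$ and sum over $j\in A$.

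Conjugation by the diagonal unitary $\ii^{|I|}$ turns $X$ into $Y$. Since $D_{\pm z}\ge0$ and $p\le1$,
\begin{equation}
\pm X\le z+s/z,\qquad \pm Y\le z+s/z\qquad(z>0).
\label{eq:crude}
\end{equation}

\subsection{The number of free vertices}

For a group $g\in\{{\rm a},{\rm b}\}$ let $x_g=K|I\cap g|/|g|$, with $x_{\rm a}=0$ if $A$ is empty. Then $s=\sum_gw_gx_g$. The average number of neighbors in $I$ of a vertex of group $g$ is $y_g$, where
\begin{equation}
y=Qx,\qquad Q=\begin{pmatrix}0&1\\ \kappa&1-\kappa\end{pmatrix}.
\end{equation}
The matrix $Q$ is self-adjoint for $(h,h')=\sum_gw_gh_gh'_g$. It fixes the constant vector, and its other eigenvalue is $-\kappa$. Let $p_g$ be the number of free vertices in group $g$, divided by $N$. The following lemma, proved in Appendix~\ref{app:graph}, is the only property of the random graph needed for Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:graph}
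Let $K$ be large and $\Kba\le K/2$. With high probability, every independent set with $s\le\ln K$ satisfies $p_g\le w_ge^{-y_g}+K^{-1/3}$ for both groups, and
\[
\Bigl|p-\sum_gw_ge^{-y_g}\Bigr|+\Bigl|r-\sum_gw_gy_ge^{-y_g}\Bigr|\le K^{-1/3}+2\Kba(x_{\rm a}/K)^2 .
\]
\end{lemma}

\subsection{Weak and strong planting}

We treat two ranges of $\kappa$ in parallel. They are separated by a small absolute constant $\kappa_0$, to be fixed in Sec.~\ref{sec:follow}.

For \emph{weak planting}, $\kappa\le\kappa_0$, we merge the groups. The index $g$ then takes a single value, with $w_g=1$, $Q=1$, $x_g=y_g=s$ and $p_g=p$. We set $\eta=(\kappa_0+K^{-1/3})^{1/2}$ and $\sigma_1=2$.

For \emph{strong planting}, $\kappa_0<\kappa\le\kappa_1$, we keep both groups and set $\eta=K^{-1/6}$. We choose $\sigma_1$ such that
\begin{equation}
1<\sigma_1\le2,\qquad\kappa_1\sigma_1<\sqrt2-1 .
\label{eq:sigma1}
\end{equation}
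This choice is possible precisely because $\kappa_1<\sqrt2-1$.

From now on $C$ denotes constants that are absolute for weak planting, and depend only on $\kappa_0$ and $\kappa_1$ for strong planting. They never depend on $K$, $N$ or the schedule. In both cases Lemma~\ref{lem:graph} gives, for $s\le12$,
\begin{equation}
p_g\le w_ge^{-y_g}+C\eta^2,\qquad
\Bigl|p-r-\sum_gw_g(1-y_g)e^{-y_g}\Bigr|\le C\eta^2+Cs_{\rm a}\mathbf 1_{\rm weak}.
\label{eq:mf}
\end{equation}
For strong planting this holds because $x_{\rm a}\le C$. For weak planting we used, before merging, that $w_{\rm a}\le\kappa$, that $y_{\rm b}=s+O(\kappa)$, and that $\Kba(x_{\rm a}/K)^2\le(1+\kappa)^2s_{\rm a}^2$.

We also need a version of (\ref{eq:crude}) in which $z$ depends on the configuration. Let $z_g(x)$ be positive Lipschitz functions, independent of $N$. For a free vertex $j$ of group $g$,
\[
2K^{-1/2}|\psi(I)\psi(I\cup j)|\le z_g|\psi(I)|^2/K+|\psi(I\cup j)|^2/z_g,\qquad z_g=z_g(x(I)).
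\]
One flip changes $x$ by $O(1/N)$ at fixed $K$. Summing over $I$ and $j$ therefore gives
\begin{equation}
\pm X\le\sum_g\bigl(z_gp_g+w_gx_g/z_g\bigr)+O(1/N).
\label{eq:schur}
\end{equation}

\section{Local stability analysis}
\label{sec:lsa}

\subsection{The paramagnetic well}

We label the paramagnetic branch by $z\ge0$. Its density $\sigma$ and its angle $\theta$ are defined by
\begin{equation}
\sigma e^\sigma=z^2,\qquad(1-\sigma,\,z)=\mu\,(\cos\theta,\,\sin\theta),\qquad\mu>0 .
\end{equation}
Both $\sigma$ and $\sqrt\sigma=ze^{-\sigma/2}$ are smooth in $z$, including at $z=0$, and
\[
\frac{d\sigma}{dz}=\frac{2ze^{-\sigma}}{1+\sigma},\qquad
\frac{d\theta}{dz}=\frac{1+2\sigma-\sigma^2}{\mu^2(1+\sigma)} .
\]
The second derivative displayed is positive for $\sigma\le2$. So $z$, $\sigma$ and $\mu$ are smooth functions of $\theta\in[0,\theta_1]$, where $\theta_1$ corresponds to $\sigma_1$. Since $\sigma_1>1$, we have $\pi/2<\theta_1<\pi$.

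On this interval define the excess energy and the distance from the paramagnet,
\begin{equation}
E=(1-\sigma)s-zX+\sigma+\sigma^2,\qquad d=\Bigl[\sum_gw_g(x_g-\sigma)^2\Bigr]^{1/2}.
\end{equation}
Up to an additive scalar, $H=ME/\mu$. We say that an operator inequality holds \emph{on} a set of configurations if it holds for expectation values in all vectors supported on that set.

\begin{lemma}
\label{lem:well}
There are constants $c_1>0$ and $0<\rho\le1$, of the same type as $C$, such that for large $N$ and all $\theta\in[0,\theta_1]$,
\begin{equation}
E\ge c_1d^2-C\eta\qquad\text{on }\{d\le\rho\}.
\label{eq:well}
\end{equation}
\end{lemma}

\begin{proof}
If $d\le1$ then $s\le\sigma+d\le3$. Take $z_g=(x_g+\eta^2)^{1/2}e^{y_g/2}$ in (\ref{eq:schur}) and use (\ref{eq:mf}). This gives $E\ge\Phi(x)-C\eta$ on $\{d\le1\}$, where
\[
\Phi(x)=(1-\sigma)\sum_gw_gx_g-2z\sum_gw_g\sqrt{x_g}\,e^{-y_g/2}+\sigma+\sigma^2 .
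\]
Substitute $\sqrt{x_g}=\sqrt\sigma+h_g$. Then $\Phi$ is jointly smooth in $z$, $\kappa$ and $h$, and
\[
ze^{-y_g/2}=\sqrt\sigma\,\exp\bigl[-\sqrt\sigma\,(Qh)_g-(Qh^2)_g/2\bigr],
\]
where $h^2$ is the componentwise square. Because $(1,Qh)=(1,h)$ for every vector $h$, the constant and linear terms of $\Phi$ cancel, and
\begin{equation}
\Phi=(h,h)+2\sigma(h,Qh)-\sigma^2(Qh,Qh)+O(|h|^3)
\end{equation}
uniformly in the parameters. The eigenvalues of this quadratic form are
\begin{equation}
1+2\sigma-\sigma^2\qquad\text{and}\qquad 1-2\kappa\sigma-\kappa^2\sigma^2 ,
\label{eq:eig}
\end{equation}
the second being present only for strong planting. The first is at least $1$ for $0\le\sigma\le2$. The second is bounded away from zero by (\ref{eq:sigma1}). Finally $h_g^2\le|x_g-\sigma|\le C|h_g|$, and the weights $w_g$ are bounded below. Hence $\Phi\ge c_1d^2$ when $d$ is small enough.
\end{proof}

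\subsection{Response to a slow sweep}

Moving $\theta$ pumps energy into the system at the rate $\dot\theta E'$, where a prime denotes $d/d\theta$. The next lemma shows that, in the well, $E'$ is a time derivative up to an error controlled by $E$ itself. It takes the place of the spectral gap in the adiabatic theorem.

\begin{lemma}
\label{lem:virial}
There are a smooth real function $\phi(\theta)$, independent of $K$ and $N$, and a constant $\Gamma>0$ of the same type as $C$, such that for large $N$ and all $\theta\in[0,\theta_1]$,
\begin{equation}
E'-\phi\,\ii[H,Y]\le\Gamma E+C\eta\qquad\text{on }\{d\le\rho\}.
\label{eq:virial}
\end{equation}
\end{lemma}

\begin{proof}
All inequalities in this proof are on $\{d\le\rho\}$. Put $u=s-\sigma$ and $v=X-2ze^{-\sigma}$. Note that $\sum_gw_g(y_g-\sigma)=u$ and $\sum_gw_g(y_g-\sigma)^2\le d^2$. By (\ref{eq:D}), (\ref{eq:mf}) and a Taylor expansion of $e^{-y_g}$,
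\[
D_z=E+\sigma\,(u+e^\sigma p-1)\le E+C(d^2+\eta).
\]
Define $R$ by $q=e^{-\sigma}[1-\sigma+(\sigma-2)u]+R$. Equations (\ref{eq:q}), (\ref{eq:JD}) and (\ref{eq:mf}), with a Taylor expansion of $(1-y_g)e^{-y_g}$, give $\pm R\le C(d^2+D_z+\eta)$. Together with the bound on $D_z$ and Lemma~\ref{lem:well}, this yields
\begin{equation}
\pm R\le C(E+C\eta),\qquad \pm E\le C(E+C\eta).
\label{eq:R}
\end{equation}

Next, the definitions and (\ref{eq:comm}) give three exact identities:
\begin{align*}
E&=(1-\sigma)\,u-z\,v,\\
\mu\,\ii[H,Y]-2zR&=2z(\sigma-2)e^{-\sigma}\,u-(1-\sigma)\,v,\\
dE/dz&=-(d\sigma/dz)\,u-v .
\end{align*}
The first two form a linear system for $u$ and $v$, with determinant $\sigma^2-2\sigma-1\le-1$. Solving it and substituting into the third identity, we find
\[
E'=\phi\,\ii[H,Y]+\phi_1E+\phi_2R,
\]
where $\phi$, $\phi_1$ and $\phi_2$ are smooth functions of $\theta$ alone. The claim now follows from (\ref{eq:R}).
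\end{proof}

\section{Annealing dynamics}
\label{sec:dyn}

\subsection{Exponential confinement}

Two lemmas, proved in Appendix~\ref{app:barrier}, convert operator inequalities into exponentially small probabilities. Let $\mathcal L$ be the real span of $1$, $s$, $X$ and $Y$. For an observable $W(t)$ write $\DD W=\partial_tW+\ii[H,W]$, so that $d\langle W\rangle/dt=\langle\DD W\rangle$. In both lemmas $N$ is large. The constants $c,\lambda>0$ may depend on $K$ and on the other fixed constants, but not on $N$ or the schedule.

\begin{lemma}
\label{lem:agmon}
Let $W\in\mathcal L$ have bounded coefficients, and fix $e_0\in\mathbb R$ and $\epsilon,\epsilon'>0$. Suppose that $W\ge e_0+\epsilon$ on a set $O$ of configurations, and that $O$ contains every configuration within $\epsilon'N$ flips of a set $O'$. Then $\|\mathbf 1_{O'}\mathbf 1(W\le e_0)\|\le e^{-cN}$.
\end{lemma}

Let $\chi$ be a fixed smooth function of $d^2$ with values in $[0,1]$, equal to $1$ for $d\le\rho/2$ and to $0$ for $d\ge3\rho/5$.

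\begin{lemma}
\label{lem:barrier}
Fix $\epsilon>0$. Let $H(t)/M$ and $W(t)$ lie in $\mathcal L$ and have bounded coefficients, with $H$ piecewise continuous and $W$ continuous and piecewise $C^1$. Suppose that $\DD W$ is a linear combination of $1,s,X,Y,q$ with coefficients $O(m(t))$, for some function $m\ge0$. For a sufficiently small constant $\lambda$, the operator $F=(1+e^{\lambda MW})^{-1}$ has the following properties.

(i) If $\DD W\le-\epsilon m$ on the whole space, then $\langle F\rangle$ is nondecreasing.

(ii) Let $d$ and $\chi$ be defined by a path $\theta(t)\in[0,\theta_1]$ with $|\dot\theta|\le1$. If $\DD W\le-\epsilon m$ on $\{d\le\rho\}$ and $W\ge\epsilon$ on $\{\rho/4\le d\le\rho\}$, then
\[
\frac d{dt}\langle\chi F\chi\rangle\ge-(1+m)\,e^{-cN}.
\]
\end{lemma}

\subsection{Following the paramagnet past resonance}
\label{sec:follow}

We now prove Theorem~\ref{thm:main}. Let $t_1$ be the first time at which $\theta=\theta_1$, and put $\omega=\dot\theta$ on $[0,t_1]$. For bookkeeping, attach a unit time interval at each end of $[0,t_1]$, on which $H=0$ and $\theta$ is frozen. On the first, $\omega$ rises linearly from $0$, and on the second it returns linearly to $0$. The state does not move during these intervals, and $\int|\dot\omega|\,dt\le2\nu$.

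Fix $0<\varepsilon\le1$ with $7\varepsilon\le e^{-\Gamma\pi}c_1\rho^2/16$. Section~\ref{sec:after} imposes one more smallness condition on $\varepsilon$, also independent of $K$. Our test observable is
\begin{equation}
W=e^{-\Gamma\theta}\,(E-\omega\phi Y)-\ell(t).
\end{equation}
Since $[H,E]=0$,
\[
\DD W=e^{-\Gamma\theta}\Bigl\{\dot\theta(E'-\Gamma E)-\omega\phi\,\ii[H,Y]+\bigl[\omega\dot\theta(\Gamma\phi-\phi')-\dot\omega\phi\bigr]Y\Bigr\}-\dot\ell .
\]
The first two terms in braces vanish on the attached intervals. On $[0,t_1]$ their sum is bounded by Lemma~\ref{lem:virial}. Also $\pm Y\le4$ on $\{d\le\rho\}$, by (\ref{eq:crude}). So there is a constant $C_2$, of the same type as $C$, such that on $\{d\le\rho\}$
\[
\DD W\le C_2\bigl[(\eta+\nu)\dot\theta+|\dot\omega|\bigr]-\dot\ell,\qquad
W\ge e^{-\Gamma\pi}c_1d^2-C_2(\eta+\nu)-\ell,\qquad E\ge-C_2\eta .
\]
In the first bound the mean field error $\eta$ is multiplied by $\dot\theta$. Its total effect therefore does not grow with $T$.

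Choose
\[
\ell(t)=\varepsilon+\varepsilon\theta(t)+(C_2+1)\int^t|\dot\omega| ,
\]
and require $C_2(\eta+\nu)\le\varepsilon/2$ and $4(C_2+1)\nu\le\varepsilon$. For weak planting $\varepsilon$ and $C_2$ are absolute, so these conditions hold when $\kappa_0$, $\nu_0$ and $1/K_0$ are small absolute constants. This fixes $\kappa_0$. For strong planting they hold after decreasing $\nu_0$ and increasing $K_0$.

Now $\ell\le5\varepsilon$, so $W\ge\varepsilon$ on $\{\rho/4\le d\le\rho\}$. With $m=\dot\theta+|\dot\omega|$, we have $\DD W\le-\varepsilon m/2$ on $\{d\le\rho\}$, and all coefficients of $\DD W$ are $O(m)$. Thus Lemma~\ref{lem:barrier}(ii) applies.

Initially $W=s-\varepsilon$, and the state $|\emptyset\rangle$ has $s=d=0$. So $\langle\chi F\chi\rangle$ starts exponentially close to $1$. Since $\chi F\chi\le\chi^2$ and $\int m\,dt\le\pi+2\nu$, the state $\psi(t_1)$ has weight $O((1+T)e^{-cN})$ outside $\{d\le3\rho/5\}$.

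Apply Lemma~\ref{lem:agmon} to $E$, with $e_0=-\varepsilon$, $O=\{d\le\rho\}$ and $O'=\{d\le3\rho/5\}$. We conclude that
\begin{equation}
\bigl\|\mathbf 1(E\le-\varepsilon)\,\psi(t_1)\bigr\|^2=O\bigl((1+T)e^{-cN}\bigr).
\label{eq:stage1}
\end{equation}

\subsection{The remainder of the sweep}
\label{sec:after}

For $t\ge t_1$ put $\gamma=-\tan\theta$ and $V=s+\gamma X$, so that $H=MV\cos\theta$. The parameter $\gamma$ decreases from $\gamma_1$ to $0$, and at time $t_1$ we have $V=V_1-E/(\sigma_1-1)$, where
\[
\gamma_1=\frac{\sqrt{\sigma_1e^{\sigma_1}}}{\sigma_1-1},\qquad V_1=\frac{\sigma_1(\sigma_1+1)}{\sigma_1-1}.
\]
Suppose that, on the whole space,
\begin{equation}
-X\le b_0-\tfrac1{100}+b_1s,\qquad\text{with }b_0,b_1>0\text{ and }b_1\gamma_1<1.
\label{eq:lin}
\end{equation}
We show that the theorem holds with any constant
\begin{equation}
S>\frac{V_1+b_0\gamma_1}{1-b_1\gamma_1}.
\label{eq:S}
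\end{equation}
Take as the new test observable
\[
W=\frac{V+b_0\gamma}{1-b_1\gamma}-S .
\]
It commutes with $H$, and differentiation gives
\[
\DD W=|\dot\gamma|\,\frac{-X-b_0-b_1s}{(1-b_1\gamma)^2}\le-\frac{|\dot\gamma|}{100}.
\]
By Lemma~\ref{lem:barrier}(i) with $m=|\dot\gamma|$, the corresponding $\langle F\rangle$ is nondecreasing.

Choose $\varepsilon$ so small that (\ref{eq:S}) still holds with $V_1+\varepsilon/(\sigma_1-1)$ in place of $V_1$. At time $t_1$, $W$ is then at most a negative constant on the spectral subspace $E>-\varepsilon$. By (\ref{eq:stage1}), $1-\langle F\rangle=O((1+T)e^{-cN})$ at time $t_1$, and hence at time $T$. At time $T$ we have $W=s-S$, so $\Pr(s\ge S)\le2(1-\langle F\rangle)$. Decreasing $c$ absorbs the constant prefactor.

It remains to verify (\ref{eq:lin}). For strong planting, (\ref{eq:crude}) with $z=2\gamma_1$ allows $b_0=2\gamma_1+1$ and $b_1=1/(2\gamma_1)$.

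For weak planting, use (\ref{eq:schur}) with $z_g=(\bar s+\eta^2)^{1/2}e^{\bar s/2}$, where $\bar s=\min(s,12)$. A vertex that is free in $I$ is free in every subset of $I$, so (\ref{eq:mf}) gives $p\le e^{-\bar s}+C\eta^2$ for all $I$. Also $z_g>1000$ when $s\ge12$. Therefore
\[
-X\le2\sqrt{\bar se^{-\bar s}}+C\eta+\frac s{1000}\le\frac2{\sqrt e}+C\eta+\frac s{1000}.
\]
As $2/\sqrt e<1.22$, we may take $b_0=5/4$ and $b_1=1/1000$, provided that $\kappa_0$ and $1/K_0$ were chosen small enough. Here $V_1=6$ and $\gamma_1=\sqrt2\,e<3.85$, so the right side of (\ref{eq:S}) is less than $10.9$. This proves Theorem~\ref{thm:main}. \qed

\section{Nonmonotonic dependence on the annealing time}
\label{sec:fast}

To prove Theorem~\ref{thm:fast}, let $\theta$ rise smoothly from $0$ to $\pi/2$ in a short time $\tau=\tau(K)$, stay there for a time $t_*\le K$, and rise smoothly to $\pi$ in a further time $\tau$. Then $T\le K+2\tau$ and $\nu=O(1/\tau)$. Put $f=\langle s\rangle$. The right sides of (\ref{eq:comm}) have norms bounded in terms of $K$, so each ramp changes $f$ and $\langle Y\rangle$ by $O_K(\tau)$. On the plateau, (\ref{eq:comm}) and (\ref{eq:q}) give
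\[
\dot f=\langle Y\rangle,\qquad\ddot f=2\langle q\rangle\ge2\langle p-r-s/K\rangle .
\]

The Hamiltonian is a sum of local terms on a graph of degree $K$ (see Appendix~\ref{app:barrier}). By the Lieb--Robinson bound~\cite{LR,BHV}, for times bounded independently of $N$ the evolved operator $n_j$ is approximated in norm, to any fixed accuracy, by the evolution within a ball of bounded radius around $j$. The initial state is a product state. With high probability all but $o(N)$ of these balls are the same regular tree, whichever group $j$ belongs to. Hence the variables $x_g$ of the nonempty groups have mean $f+o(1)$ and variance $o(1)$.

As long as $f\le\frac12\ln K$, Lemma~\ref{lem:graph} now yields
\[
\ddot f\ge2(1-f)e^{-f}-3K^{-1/3}.
\]
In particular $\ddot f\ge1$ while $f\le1/10$. So $\dot f$ becomes nonnegative while $f$ is still $O_K(\tau)$, and $f$ then rises to $1/10$ within unit time. While $\dot f\ge0$, the quantity $\dot f^2-4fe^{-f}+6K^{-1/3}f$ is nondecreasing. For large $K$ and small $\tau$ it follows that
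\[
\dot f^2\ge f\,(4e^{-f}-6K^{-1/3})-O_K(\tau)\ge\tfrac1{10}K^{-1/4}
\qquad\text{for }\tfrac1{10}\le f\le1+\tfrac14\ln K .
\]
Thus $f$ reaches $1+\frac14\ln K$ at some time $t_*\le K$, where we end the plateau. The last ramp changes $f$ by less than $1$. This proves Theorem~\ref{thm:fast}. \qed

Suppose also that the hypotheses of Theorem~\ref{thm:main} hold, and stretch this one schedule in time by a factor $\Lambda$. At $\Lambda=1$ the mean output size is at least $(N/4K)\ln K$. For $T_1/\nu_0\le\Lambda\le e^{cN/2}$ it is at most $(S+o(1))N/K$, which is smaller when $K$ is large.

As $\Lambda\to\infty$ on a fixed graph, the mean output size tends to the maximum possible value. Indeed, the ground state is simple for $\theta<\pi$ by the Perron--Frobenius theorem, so the adiabatic theorem applies up to any angle $\pi-\epsilon$, and the rest of the sweep changes the mean energy by $O(\epsilon N)$. The output therefore gets worse and then better as the anneal is slowed down.

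\section{Conclusion and outlook}
\label{sec:co}

At large degree, and for $\Kba/K$ bounded away from $\sqrt2-1$ from below, slow monotone annealing with hard constraints needs exponential time on the ensemble of Ref.~\cite{FZ}, even to match a greedy algorithm. Over most of this range the instances are solved by computing one eigenvector.

The constant $\sqrt2-1$ comes from the second eigenvalue in (\ref{eq:eig}). For $\kappa>\sqrt2-1$ this eigenvalue vanishes at $\sigma=(\sqrt2-1)/\kappa<1$, so the well of Lemma~\ref{lem:well} opens along the planted direction before resonance, and our proof stops. We have not shown that the annealer succeeds in that regime. Whether $\sqrt2-1$ is its exact threshold is the main open question.

We have not estimated $K_0$, and the theorems say nothing about the degrees $K=5$ and $K=10$ simulated in Ref.~\cite{FZ}. They also do not cover finite constraint penalties, vertex-dependent drivers, or coupling to a heat bath. Finally, it would be useful to know for which $\Kba$ a fast schedule, with a resonant plateau of polynomial length, can reach the planted cover.

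\appendix

\section{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}

Use the configuration model: match the half-edges between $A$ and $B$ uniformly, and independently pair the remaining half-edges of $B$ uniformly. At fixed degrees the result is simple with probability bounded away from zero, and it is then uniform in our ensemble~\cite{Wormald}. It suffices to prove the lemma in this model.

Fix any vertex set $I$ with $|I|\le M\ln K$. For each group $g$ and $k\in\{0,1\}$, let $U_{gk}$ count the vertices of $g\setminus I$ with exactly $k$ edges to $I$. Up to a total variation error $O(1/N)$, the number of edges from such a vertex to $I$ is a sum of $K$ independent Bernoulli variables with total mean $y_g$. In group $A$ all have parameter $x_{\rm b}/K$. In group $B$, $\Kba$ of them have parameter $x_{\rm a}/K$ and the others $x_{\rm b}/K$.

This sum vanishes with probability at most $e^{-y_g}$. By Le Cam's inequality~\cite{LeCam}, its total variation distance from a Poisson variable of mean $y_g$ is at most the sum of the squared parameters, and so at most $\Kba(x_{\rm a}/K)^2+x_{\rm b}^2/K$. We have $x_{\rm b}\le2\ln K$, and omitting the vertices of $I$ costs at most $(\ln K)/K$. So the means $\mathbb EU_{gk}/N$ satisfy the asserted bounds with $O(K^{-1}\ln^2K)$ in place of $K^{-1/3}$.

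The count $U_{gk}$ is determined by the partners of the at most $N\ln K$ half-edges at $I$. Reveal these one at a time. Switching two pairs changes $U_{gk}$ by at most $4$, so the Doob martingale has increments at most $4$. Azuma's inequality gives
\[
\Pr\Bigl(|U_{gk}-\mathbb EU_{gk}|>\tfrac1{10}NK^{-1/3}\Bigr)\le2\exp\Bigl(-\frac{NK^{-2/3}}{3200\ln K}\Bigr).
\]
There are at most $\exp(NK^{-1}\ln^2K)$ sets $I$, so for large $K$ a union bound covers them all. For an independent set in a simple graph, $U_{g0}=Np_g$ and $\sum_gU_{g1}=Nr$. \qed

\section{Proofs of the confinement lemmas}
\label{app:barrier}

Constants in this appendix may depend on $K$. The norms of $s$, $X$, $Y$ and $q$ are bounded independently of $N$. Each element of $\mathcal L$ connects only configurations that differ by at most one flip.

\begin{proof}[Proof of Lemma~\ref{lem:agmon}]
Take a constant $b>\|W\|+|e_0|+\epsilon$. Put $Z=b-W>0$, $k=\lfloor\epsilon'N\rfloor$ and $\Pi=\mathbf 1(W\le e_0)$. A path of $k$ flips starting in $O'$ stays in $O$, so
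\[
\mathbf 1_{O'}\Pi=\mathbf 1_{O'}Z^kZ^{-k}\Pi=\mathbf 1_{O'}(\mathbf 1_OZ\mathbf 1_O)^k\,Z^{-k}\Pi .
\]
Since $0\le\mathbf 1_OZ\mathbf 1_O\le b-e_0-\epsilon$, the norm is at most $[(b-e_0-\epsilon)/(b-e_0)]^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We begin with a standard estimate for imaginary-time evolution~\cite{AKL}. Extend $a_j$ to $N$ qubits as the lowering operator at $j$, multiplied by $1-n_k$ for every neighbor $k$. This operator and its adjoint preserve the span of the independent sets. Then $MW$ is a sum over vertices of terms of norm $O(1)$, and $\DD W$ is an average over vertices of terms of norm $O(m)$. Each term is supported within distance two of its vertex.

A nested commutator of $k$ such terms overlaps $O(k)$ terms of $MW$. The $k$-fold commutator of $MW$ with $\DD W$ therefore has norm at most $m\,b^{k+1}k!$, for some constant $b$. Summing the commutator series gives
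\begin{equation}
\bigl\|e^{\xi MW}(\DD W)e^{-\xi MW}-\DD W\bigr\|\le2b^2|\xi|\,m\qquad\text{for }|\xi|\le1/(2b).
\label{eq:akl}
\end{equation}

Put $Z=e^{\lambda MW}$. Since $\DD$ obeys the product rule, $\DD F=-F(\DD Z)F$. Duhamel's formula for $\DD Z$ then gives
\[
\DD F=-\lambda M\,P\,\Xi\,P,\qquad P=\frac1{2\cosh(\lambda MW/2)},\qquad
\Xi=\int_{-1/2}^{1/2}Z^{\xi}(\DD W)Z^{-\xi}\,d\xi .
\]
The operator $\Xi$ is Hermitian. By (\ref{eq:akl}) we can fix $\lambda$ so small that $\|\Xi-\DD W\|\le\epsilon m$. In case (i) this gives $\Xi\le0$, and hence $\DD F\ge0$.

In case (ii) it gives $\chi\Xi\chi\le0$. Call an operator \emph{negligible} if its norm is exponentially small in $N$. Let $\Pi=\mathbf 1(W\le\epsilon/2)$ and $O'=\{\rho/3\le d\le2\rho/3\}$. Both $F(1-\Pi)$ and $P(1-\Pi)$ are negligible. A flip changes $d$ by $O(1/N)$, so Lemma~\ref{lem:agmon} with $O=\{\rho/4\le d\le\rho\}$ shows that $\mathbf 1_{O'}\Pi$ is negligible.

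The operators $\DD\chi$ and $[\chi,W]$ have norm $O(N)$, and all their nonzero matrix elements lie within $O'$. Consequently $(\DD\chi)F$, $[\chi,W]\Pi$ and their adjoints are negligible.

We claim that $[\chi,P]$ is negligible too. Write $P=\int\hat P(k)e^{\ii kW}dk$. As a function of $W$, $P$ is a fixed Schwartz function rescaled by $M$, so $\int|k\hat P(k)|\,dk=O(N)$. The identity
\[
[\chi,e^{\ii kW}]=\ii\int_0^ke^{\ii(k-k')W}[\chi,W]\,e^{\ii k'W}dk'
\]
shows that $[\chi,P]\Pi$ is negligible, and so is $\Pi[\chi,P]$, by taking adjoints. The remaining block $(1-\Pi)[\chi,P](1-\Pi)$ is negligible because $P(1-\Pi)$ is.

Finally, $\|\Xi\|=O(m)$, and
\[
\DD(\chi F\chi)=(\DD\chi)F\chi+\chi F(\DD\chi)-\lambda M\,\chi P\,\Xi\,P\chi .
\]
This differs from the nonnegative operator $-\lambda M\,P(\chi\Xi\chi)P$ by at most $(1+m)e^{-cN}$ in norm.
\end{proof}

\end{document}
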